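# *A priori* TSP with Small Scenarios and a Master Tour: Tight Hardness from Projection Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric *a priori* traveling salesman problem (TSP) when every scenario has at most $c$ vertices, for a fixed $c\ge4$. A uniformly random tour has approximation ratio at most $\rho_c=\lfloor c^2/4\rfloor/(c-1)$. We show that any smaller constant ratio is NP-hard to achieve, even on instances that have a master tour, that is, a tour that is optimal in every scenario. For $c=4$, where $\rho_c=4/3$, this result is unconditional. It implies that the master tour problem with scenarios of size four is NP-complete, which answers a question of van Ee, van Iersel, Janssen and Sitters. For $c\ge5$, the result assumes the 2-to-1 Games Conjecture with perfect completeness, a proof of which appeared in a 2026 preprint. Under the same assumption, and unless P = NP, instances with a master tour and unrestricted scenario size have no constant-factor approximation.

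**Keywords:** Traveling salesman problem · A priori optimization · Master tour · Hardness of approximation

## 1 Introduction

An *a priori* tour is fixed before it is known which customers must be visited, and absent customers are skipped. In the best case, one tour is optimal for every set of customers that can occur. Such a tour is called a *master tour*. We ask whether the existence of a master tour makes a good tour easier to find.

An instance of *a priori* TSP in the scenario model consists of a finite metric space $(V,d)$ and a list of scenarios $S_j\subseteq V$ with probabilities $p_j>0$. The *value* of a tour on $V$ is the expected length of the cycle that it induces on a random scenario, and $\mathrm{OPT}$ is the least value. Let $T_j^*$ be the length of a shortest tour on $S_j$. The *master tour lower bound* is $\mathrm{LB}=\sum_jp_jT_j^*$. We have $\mathrm{OPT}=\mathrm{LB}$ exactly when a master tour exists.

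A randomized $O(\log n)$-approximation on $n$ vertices follows from work of Schalekamp and Shmoys [1]. Van Ee, van Iersel, Janssen and Sitters [2] considered scenarios of size at most $c$ and gave ratios of about $c/2$. For $c=4$, they excluded the ratio $1.0117$ unless P = NP, and $1.0242$ under the Unique Games Conjecture (UGC). For $c=6,8,10$, they excluded ratios below $10/9$, $7/6$ and $71/60$ under UGC. (We quote the conference version.) The existence of a master tour can be decided in polynomial time when every subset is a scenario [3]. For a given list of scenarios, it was shown in [2] that this problem is NP-complete for $c=5$, and the case $c=4$ was left open.

Small scenarios are closely related to ordering constraint satisfaction problems. Guruswami et al. [4] proved that, under UGC, a random ordering is optimal for all such problems. A proof of UGC was announced in [5]. This is the natural route to a tight bound without the promise of a master tour. It cannot produce master tours, because its yes-instances violate a small fraction of the constraints. The same holds for the NP-hardness results of Austrin, Manokaran and Wenner [6]. The difference matters: on satisfiable instances, a random ordering can be beaten for Betweenness [7] and for thousands of predicates of arity four [8].

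We show that this does not happen for *a priori* TSP. In Sect. 2, we bound the ratio of a random tour by

$$\rho_c=\frac{\lfloor c^2/4\rfloor}{c-1},$$

which equals $4/3$, $9/5$, $16/7$ and $25/9$ for $c=4,6,8,10$. In Sect. 3, we turn an ordering problem into metric instances. In Sect. 4, we prove that beating $4/3$ is NP-hard for $c=4$, even if a master tour exists. In Sect. 5, we prove the corresponding statement for every $c$, assuming Khot's 2-to-1 Games Conjecture with perfect completeness [9]. A proof of that conjecture is given in the preprint [10]. We have not checked it, so we keep the assumption explicit.

Several of our tools come from earlier work. Cutting an order into buckets is from [4,6], and symmetrizing a test over several patterns is from [6]. Noise that never violates the predicate goes back to Håstad [11], and smooth games to Khot [12]. Our use of 2-to-1 games is modeled on Dinur, Mossel and Regev [13]. Mixing many scales is inspired by the gap instances used in [4], and expanders were used for lower bounds on *a priori* tours in [14]. The main new ingredients are a distribution on nested arcs of a circle (Lemma 4) and its analysis (Lemma 5).

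## 2 Random Tours

We begin with the upper bound. It matches the bound of [2] for $c=4$ and improves it for larger $c$.

**Theorem 1.** *If all scenarios have at most $c\ge4$ vertices, a uniformly random tour has expected value at most $\rho_c\mathrm{LB}$. For fixed $c$, a tour of at most this value can be found deterministically in polynomial time.*

*Proof.* On at most three vertices, every tour is optimal. Consider a scenario with $k\ge4$ vertices and optimal length $T^*$. Place its vertices on a circle of circumference $T^*$, following an optimal tour. A random diameter separates $x$ from $y$ with probability at least $2d(x,y)/T^*$, and it separates at most $\lfloor k^2/4\rfloor$ pairs. Hence the sum of all pairwise distances is at most $\lfloor k^2/4\rfloor T^*/2$.

A random tour uses each pair with probability $2/(k-1)$, so its expected length is at most $\rho_kT^*\le\rho_cT^*$. For fixed $c$, we can choose the vertices one by one using conditional expectations. $\square$

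Let $\mathrm{Gap}(c,\varepsilon)$ be the following problem. Given an instance in which every scenario has exactly $c$ vertices, distinguish the case that a master tour exists from the case that $\mathrm{OPT}\ge(\rho_c-\varepsilon)\mathrm{LB}$. Since $\mathrm{LB}$ is easy to compute for fixed $c$, this problem is solved by any algorithm that has ratio below $\rho_c-\varepsilon$ on instances with a master tour.

## 3 From Splits to Scenarios

Our scenarios will consist of two tight clusters that are far apart. The length of a tour is then governed by how often it switches between them.

A *split instance* consists of a finite set $W$ and an explicitly listed distribution on *splits*. A split is a pair $(A,B)$ of disjoint subsets of $W$ with $|A|=\lfloor c/2\rfloor$ and $|B|=\lceil c/2\rceil$. Given a tour on $W$, let $\mathrm{ch}$ be the number of edges between $A$ and $B$ in the induced cycle on $A\cup B$. Then $2\le\mathrm{ch}\le c$, and a random tour has $\mathbb E\,\mathrm{ch}=2\rho_c$. The instance is *perfect* if some tour has $\mathrm{ch}=2$ for all its splits. It is *$\sigma$-bad* if every tour has $\mathbb E\,\mathrm{ch}\ge\sigma$.

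We view a tour as a linear order by cutting it anywhere. When the $c$ entries of $A$ and $B$ are sampled and two of them coincide, we set $\mathrm{ch}=0$. For distributions on a finite ordered set, let

$$\mathrm{dist}(\mu,\mu')=\max_\theta|\mu(\le\theta)-\mu'(\le\theta)|.$$

**Lemma 1.** *Let $\mu,\mu'$ be distributions on a finite ordered set, and let $M$ be a positive integer.*

*(a) If no point has $\mu$-mass above $1/M$, the set can be cut into at most $M$ intervals, called buckets, of $\mu$-mass at most $2/M$ each.*

*(b) For any partition into intervals of $\mu$-mass at most $2/M$, with right ends $\theta_j$, we have $\mathrm{dist}(\mu,\mu')\le2/M+\sum_j|\mu(\le\theta_j)-\mu'(\le\theta_j)|$.*

*(c) If the $c$ entries of $A$ and $B$ are drawn independently, changing the law of one entry from $\mu$ to $\mu'$ changes $\mathbb E\,\mathrm{ch}$ by at most $4c^2\,\mathrm{dist}(\mu,\mu')$.*

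*Proof.* For (a), scan from the left and close an interval as soon as its mass reaches $1/M$. A remainder of mass zero joins the last interval. Part (b) follows from the monotonicity of distribution functions. For (c), fix the other entries. They divide the set into fewer than $2c$ intervals on which $\mathrm{ch}$ is constant. The probability of each interval changes by at most $2\,\mathrm{dist}(\mu,\mu')$, and $0\le\mathrm{ch}\le c$. $\square$

**Lemma 2.** *Fix $c\ge4$ and $\varepsilon>0$. There is a polynomial-time reduction from split instances to a priori TSP with scenarios of size $c$ such that perfect instances yield a master tour, and $\sigma$-bad instances yield $\mathrm{OPT}\ge(\sigma/2-\varepsilon)\mathrm{LB}$.*

*Proof.* Take an integer $M\ge\max\{2,7c^3/\varepsilon\}$. For a suitable degree, there are arbitrarily large regular graphs whose normalized nontrivial eigenvalues have absolute value at most $M^{-2}$ [15]. Fix such a graph $H$ with at least $M$ vertices. Take it so large that two random vertices have distance below $2M+2$ with probability at most $1/M$.

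Let $V=W\times V(H)$. Join distinct vertices $(w,h)$ and $(w',h')$ if $h$ and $h'$ have a common neighbor in $H$. Let $d$ be the minimum of $M$ and the distance in the resulting graph. To generate a scenario, draw a split $(A,B)$ and two random vertices $o,o'$ of $H$, conditioned on having distance at least $2M+2$. Independently, pair each element of $A$ with a random neighbor of $o$, and each element of $B$ with a random neighbor of $o'$.

Distances within either cluster are $1$, and distances between the clusters are $M$. So a tour has length $c+(M-1)\mathrm{ch}$ on the scenario, and it is optimal exactly when $\mathrm{ch}=2$. If the split instance is perfect, sorting $V$ by its first coordinate according to a perfect tour gives a master tour.

Now let the split instance be $\sigma$-bad, and fix a tour on $V$. If all second coordinates were independent and uniform, we would have $\mathbb E\,\mathrm{ch}\ge\sigma$. Indeed, choosing one random copy of each $w\in W$ induces a random tour on $W$.

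For fixed $w$, let $\mu$ be the law of $(w,h)$ for uniform $h$, and let $\mu_o$ be its law for a random neighbor $h$ of $o$. For uniform $o$, the eigenvalue bound gives $\mathbb E_o|\mu_o(\le\theta)-\mu(\le\theta)|\le M^{-2}$ for every $\theta$. By Lemma 1(a,b), we get $\mathbb E_o\,\mathrm{dist}(\mu,\mu_o)\le3/M$. Applying Lemma 1(c) to each entry loses at most $12c^3/M$ in total. Conditioning on the distance between $o$ and $o'$ loses at most $c/M$.

Thus $\mathbb E\,\mathrm{ch}\ge\sigma-13c^3/M$ over the scenarios. The value of the tour divided by $\mathrm{LB}$ is at least

$$\frac{M\,\mathbb E\,\mathrm{ch}}{2M+c}\ge\frac{\mathbb E\,\mathrm{ch}}2-\frac{c^2}{4M}\ge\frac\sigma2-\varepsilon.\qquad\square$$

## 4 Scenarios of Size Four

We reduce from *projection games*. Such a game is a bipartite multigraph with sides $U,U'$ and alphabets $\Sigma,\Sigma'$, together with a map $\pi_e:\Sigma'\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $u$. The *value* is the largest fraction of edges that a labeling satisfies. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$ [16,17].

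We may assume that both alphabets have at least any prescribed size $M$. To achieve this, multiply both by $\{1,\dots,M\}$ and let the maps preserve the new coordinate. This changes neither the value nor the sizes of preimages.

A game is *$J$-smooth* if, for every $v\in U'$ and distinct $k,k'\in\Sigma'$, a random edge $e$ at $v$ has $\pi_e(k)=\pi_e(k')$ with probability at most $1/J$. The hardness above holds for $J$-smooth games, for every fixed $J$ [12]. To see this, draw $J$ independent edges $(u_1,v_1),\dots,(u_J,v_J)$ and a uniform index $i$. Join $(v_1,\dots,v_J)$ to $(i;v_1,\dots,u_i,\dots,v_J)$, use tuples of labels, and project only coordinate $i$. Two distinct tuples can collide for at most one $i$. Value $1$ is preserved. Fixing $i$ and the other edges shows that the value does not increase.

We use the orthogonal decomposition $f=\sum_\alpha f_\alpha$ of a function on a finite product probability space [18, Chap. 8]. Here $f_\alpha$ depends only on the coordinates in $\alpha$ and has mean zero in each of them. The *degree* of $f$ is the largest $|\alpha|$ with $f_\alpha\ne0$. Norms are $L^2$-norms unless indicated otherwise. Put

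$$\mathrm{Inf}_r^D(f)=\sum_{\alpha\ni r,\ |\alpha|\le D}\|f_\alpha\|^2,\qquad\text{so that}\qquad\sum_r\mathrm{Inf}_r^D(f)\le D\|f\|^2.$$

Let $0<\eta\le1/2$. Given an edge $e=(u,v)$ with map $\pi$, and a sign $\kappa$, we sample as follows. The coordinates of $z\in\{-1,0,1\}^\Sigma$ are independent, with probability $\eta$ for $0$ and $(1-\eta)/2$ for each of $\pm1$. The vectors $s,t\in\{\pm1\}^{\Sigma'}$ are uniform and independent. Finally,

$$s'_k=\kappa\cdot\operatorname{sign}\big(t_k+2z_{\pi(k)}s_k\big)\qquad(k\in\Sigma').$$

Given $z$ and $\kappa$, each of $(s,t)$ and $s'$ is uniform. The next lemma says that $\kappa$ is hidden when the game has small value.

**Lemma 3.** *For every $\xi>0$, there are $\eta,J,\delta$, independent of the alphabets, with the following property. In a $J$-smooth game of value at most $\delta$, all families of $[0,1]$-valued functions $F_u,g_v,h_v$ satisfy*

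$$\mathbb E_e\Big|\mathbb E\big[\kappa\,F_u(z)\,g_v(s,t)\,h_v(s')\big]\Big|\le\xi,$$

*where $e$ and $\kappa$ are uniform.*

*Proof.* Fix an edge and drop the subscripts. Write $\hat h(\alpha)$ and $\hat g(\beta,\beta')$ for the Fourier coefficients, where $\beta$ refers to $s$ and $\beta'$ to $t$. Let $\alpha_z=\{k\in\alpha:z_{\pi(k)}\ne0\}$. Averaging over $\kappa,s,t$ shows that the inner expectation equals $\sum_{|\alpha|\text{ odd}}\hat h(\alpha)m(\alpha)$, where

$$m(\alpha)=\mathbb E_z\Big[F(z)\,\hat g(\alpha_z,\alpha\setminus\alpha_z)\prod_{k\in\alpha_z}z_{\pi(k)}\Big].$$

Let $w(\alpha)=\big(\sum_{\beta\subseteq\alpha}\hat g(\beta,\alpha\setminus\beta)^2\big)^{1/2}$, so that $\sum_\alpha w(\alpha)^2\le1$. Each value of $\alpha_z$ has probability at most $(1-\eta)^{|\pi(\alpha)|}$. By Cauchy–Schwarz,

$$|m(\alpha)|\le(1-\eta)^{|\pi(\alpha)|/2}\,w(\alpha).\tag{1}$$

For parameters $D$ and $\zeta$, let $L_u=\{r:\mathrm{Inf}_r^D(F_u)\ge\zeta\}$. This set has at most $D/\zeta$ elements. In each $\alpha$, mark $\min\{|\alpha|,D\}$ elements, independently of the edge. Call $\alpha$ *exceptional* for $e$ if (i) two marked elements have the same image, or (ii) $|\alpha|<D$ and $\pi(\alpha)$ meets $L_u$.

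Suppose that $|\alpha|$ is odd and $\alpha$ is not exceptional. If $|\alpha|\ge D$, then (1) gives $|m(\alpha)|\le(1-\eta)^{D/2}w(\alpha)$. Otherwise, $\pi$ is injective on $\alpha$, and we split $m(\alpha)$ according to the value $\beta$ of $\alpha_z$. The term $\beta=\emptyset$ is at most $\eta\,w(\alpha)$ in absolute value. For $\beta\ne\emptyset$, the function $\mathbf 1[\alpha_z=\beta]\prod_{k\in\beta}z_{\pi(k)}$ has norm at most $1$ and degree below $D$. It has mean zero in a coordinate outside $L_u$, so its inner product with $F$ is at most $\sqrt\zeta$ in absolute value. Hence $|m(\alpha)|\le(\eta+2^D\sqrt\zeta)\,w(\alpha)$.

By smoothness, the expected sum of $\hat h(\alpha)^2$ over sets of type (i) is at most $D^2/J$. For type (ii), label $u$ by a random element of $L_u$. Label $v$ by choosing $\alpha$ with probability $\hat h_v(\alpha)^2$ and taking a random element of $\alpha$. Where this is undefined, label arbitrarily. Since the value is at most $\delta$, the expected sum for type (ii) is at most $\delta D^2/\zeta$.

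Using $|m(\alpha)|\le w(\alpha)$ for the exceptional sets, Cauchy–Schwarz bounds the quantity in the lemma by

$$\eta+(1-\eta)^{D/2}+2^D\sqrt\zeta+\big(D^2/J+\delta D^2/\zeta\big)^{1/2}.$$

This is at most $\xi$ if we choose $\eta,D,\zeta,J,\delta$ in that order. $\square$

**Theorem 2.** *For every $\varepsilon>0$, the problem $\mathrm{Gap}(4,\varepsilon)$ is NP-hard.*

*Proof.* Let $M$ be a large integer, and apply Lemma 3 with $\xi=M^{-5}$. Take a $J$-smooth game whose alphabets have size at least $M$. The set $W$ consists of all elements of the forms

$$a=(u,1,z),\qquad a'=(u,2,z),\qquad b=(v,1,s,t),\qquad b'=(v,2,s').$$

Choose a uniform edge and, with probability $1/3$ each, one of the patterns

$$\{a,a'\}\mid\{b,b'\},\qquad\{a,b\}\mid\{a',b'\},\qquad\{a,b'\}\mid\{a',b\}.$$

Sample $z,s,t,s'$ with $\kappa=1$ for the first pattern and $\kappa=-1$ for the other two. This defines a split instance of polynomial size.

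Suppose that a labeling satisfies all edges. If $u$ has label $r$ and $v$ has label $k$, assign to $a,a',b,b'$ the plane vectors

$$(1,-z_r),\qquad(-1,z_r),\qquad(2s_k,t_k),\qquad(0,s'_k).$$

Order $W$ by the angles of these vectors, breaking ties arbitrarily. In every sampled split, the vectors of $a$ and $a'$ point in opposite directions along the line $x_2+z_rx_1=0$. The vectors of $b$ and $b'$ lie strictly on the same side of this line if $\kappa=1$, and strictly on opposite sides if $\kappa=-1$. In both cases, the sampled pattern has $\mathrm{ch}=2$. So the instance is perfect.

Suppose next that the game has value at most $\delta$, and fix a tour on $W$. Let $\chi=-1$ if $a,a'$ separate $b$ from $b'$ on the tour, and $\chi=1$ otherwise. The first pattern has $\mathrm{ch}=3-\chi$. The other two have $\mathrm{ch}=(5+\chi)/2$ on average. Therefore

$$\mathbb E\,\mathrm{ch}=\tfrac83-\tfrac23\,\mathbb E[\kappa\chi],\tag{2}$$

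where $\kappa$ is uniform in the last expectation.

The sign $\chi$ is determined by the four comparisons of $a$ or $a'$ with $b$ or $b'$. Use Lemma 1(a) to cut $W$ into buckets, separately for the laws of $a$ and $a'$ given $u$, and for the laws of $b$ and $b'$ given $v$. Two partitions into at most $M$ intervals have fewer than $2M$ intersecting pairs. In each of the four comparisons, the two elements are independent given the edge. Hence their buckets intersect with probability at most $2M(2/M)^2=8/M$.

So, except with probability $32/M$, the sign $\chi$ equals a $\pm1$-valued function of the edge and the four bucket indices. Expand this function over the at most $M^4$ tuples of indices. The indicator of each tuple has the form $F_u(z)g_v(s,t)h_v(s')$, so Lemma 3 gives

$$|\mathbb E[\kappa\chi]|\le64/M+M^4\xi=65/M.$$

By (2), the instance is $(8/3-44/M)$-bad. For large $M$, Lemma 2 completes the proof. $\square$

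For $c=4$, a master tour can be verified in polynomial time. We obtain the following answer to the question in [2].

**Corollary 1.** *The master tour problem with scenarios of size four is NP-complete. Unless P = NP, no polynomial-time algorithm has a constant ratio below $4/3$ for scenarios of size four, even on instances with a master tour.*

## 5 Scenarios of Any Fixed Size

A projection game is *2-to-1* if every label in $\Sigma$ has at most two preimages under each $\pi_e$. We use the following statement, conjectured in [9] and proved in the preprint [10].

**2-to-1 Hypothesis.** *For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish 2-to-1 games of value $1$ from those of value at most $\delta$.*

A circle is cut into two arcs at two points, and we let these points correspond to the two preimages of a label. We need two distributions on pairs of points, one supported inside an arc and one outside it. Their difference must be small compared with the randomness within each of them. We write $\nu\varphi$ for the mean of a function $\varphi$ under $\nu$.

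**Lemma 4.** *For every $\gamma>0$, there are an integer $Q$, a finite probability space $O$, and distributions $\nu_{o,+},\nu_{o,-}$ on $X=\mathbb Z_Q^2$ for each $o\in O$, all with rational probabilities, such that the following hold. Here $s$ is a uniform sign independent of $o$.*

*(a) For each $o$, some arc of $\mathbb Z_Q$ contains both entries of every pair in the support of $\nu_{o,-}$, and no entry of any pair in the support of $\nu_{o,+}$.*

*(b) The mixture $\mathbb E_{o,s}\,\nu_{o,s}$ is uniform on $X$.*

*(c) Every $\varphi:X\to\mathbb R$ satisfies $\mathbb E_o(\nu_{o,+}\varphi-\nu_{o,-}\varphi)^2\le\gamma\,\mathbb E_{o,s}\mathrm{Var}_{\nu_{o,s}}\varphi$.*

*(d) If $\varphi$ is not constant, then $\mathbb E_{o,s}\mathrm{Var}_{\nu_{o,s}}\varphi>0$.*

*Proof.* Choose $\eta\le\min\{1/4,\gamma/120\}$ such that $1/\eta$ is an integer, and let $K=\eta^{-2}+1$. We first work on $\{0,1\}^K$ with the lexicographic order.

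Draw $t\in\{2,\dots,K\}$ and $q\in\{0,1\}^{t-1}$ uniformly. For $b\in\{0,1\}$, define $\nu_b$ as follows. Its *base* distribution is uniform on the strings $h$ that start with $(q,b)$. If $q_1=b$, then $\nu_b$ is the base distribution. If $q_1\ne b$, then with probability $\eta$ we instead use the uniform distribution on $\{h:h_1=b,\ h_t=1-b\}$.

Every string in the support of $\nu_0$ precedes every string in the support of $\nu_1$. For uniform $b$, the sampled string is uniform. Indeed, given $t$, the modification only exchanges equal masses between the two quarters of the cube on which $h_1\ne h_t$.

Let $\varphi$ be a function on the cube, without loss of generality of mean zero. Put $N=\mathbb E_{t,q,b}\mathrm{Var}_{\nu_b}\varphi$. Let $P_t\varphi$ be its conditional expectation given the first $t$ digits, and let $\Delta_t=P_t\varphi-P_{t-1}\varphi$. By orthogonality, $\mathbb E_t\|\Delta_t\|^2\le\eta^2\|\varphi\|^2$. Let $B_t=\mathbb E(\varphi(h)-\varphi(h'))^2$, where $h$ and $h'$ are independent and uniform in the two quarters just mentioned, one in each.

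The base distribution always has weight at least $1-\eta$, so $N\ge(1-\eta)\,\mathbb E_t\|\varphi-P_t\varphi\|^2$. A variance is half the mean squared difference of two independent samples, and $q_1\ne b$ has probability $1/2$. So we also have $N\ge\frac12\eta(1-\eta)\,\mathbb E_tB_t$. Hence

$$\mathbb E_t\|\varphi-P_t\varphi\|^2\le2N,\qquad\mathbb E_tB_t\le4N/\eta.\tag{3}$$

Condition on $h_1\ne h_t$. The conditional variance of $\varphi$ is at most $B_t/2$. The law of $P_{t-1}\varphi$ is unchanged, and the second moment of $\varphi-P_{t-1}\varphi$ at most doubles. It follows that $\|P_{t-1}\varphi\|^2\le B_t+4\|\varphi-P_{t-1}\varphi\|^2$, and so

$$\|\varphi\|^2\le B_t+5\|\varphi-P_t\varphi\|^2+5\|\Delta_t\|^2.$$

Averaging over $t$, and using (3) and $\eta\le1/4$, gives

$$\|\varphi\|^2\le14N/\eta.\tag{4}$$

Given $t$, the difference of the two base means has second moment $4\|\Delta_t\|^2$. The modification adds a term with second moment at most $\eta^2B_t$. By (3) and (4),

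$$\mathbb E_{t,q}(\nu_1\varphi-\nu_0\varphi)^2\le8\eta^2\|\varphi\|^2+2\eta^2\,\mathbb E_tB_t\le120\eta N\le\gamma N.\tag{5}$$

We now transfer this construction to the circle. Read the strings as integers $h=0,\dots,2^K-1$, and let $Q=2^{K+2}$. A random *ladder* is a sequence of pairs $(a_h,a_h+4h+\delta_h)\in X$, generated with independent choices as follows.

- The values $a_0\in\mathbb Z_Q$ and $\delta_0\in\{0,1,2,3\}$ are uniform.
- We obtain $a_{h+1}$ from $a_h$ by subtracting $1$ or $2$, with equal probability.
- We obtain $\delta_{h+1}$ from $\delta_h$ by adding a uniform element of $\{-1,0,1\}$, staying put if the result would leave $\{0,1,2,3\}$.

Pair $h$ consists of the ends of the arc $\{a_h,\dots,a_h+4h+\delta_h\}$. At each step the length grows by at least $3$, so both ends move strictly outward. No arc has more than $Q$ points. Each $\delta_h$ is uniform, and $a_h$ is uniform and independent of it. So a uniform $h$ gives a uniform element of $X$.

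Let $o$ consist of a ladder together with $(t,q)$. Let $\nu_{o,-}$ and $\nu_{o,+}$ be the images of $\nu_0$ and $\nu_1$ on that ladder. The arc of the last pair in the support of $\nu_{o,-}$ proves (a). Part (b) follows from the two uniformity statements, and (c) follows by averaging (5) over the ladders.

For (d), suppose that the expected variance is zero. By (4), $\varphi$ is constant on every ladder. Every pair lies on a ladder, so it suffices to compare the initial pairs $(a,a+\delta)$ with $0\le\delta\le3$. The pair $(a-1,a+3+\delta)$ can follow both $(a,a+\delta)$ and $(a+1,a+1+\delta)$. If $\delta<3$, it can also follow $(a,a+\delta+1)$. Hence $\varphi$ is constant. $\square$

Fix the objects of Lemma 4, and let $Z=O\times\{\pm\}$. For $z=(o,s)\in Z^\Sigma$, let $\nu_z$ be the product of the distributions $\nu_{z_r}$. For $f:X^\Sigma\to\mathbb R$, put $Tf(z)=\nu_zf$. The coordinates of $z$ are independent, and $X^\Sigma$ carries the uniform measure.

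In one coordinate, part (b) shows that $T$ preserves means and that $\|T\varphi\|^2=\|\varphi\|^2-\mathbb E_z\mathrm{Var}_{\nu_z}\varphi$. By part (d) and finite dimension, $T$ has norm at most some $\lambda\in(0,1)$ on functions of mean zero. Consequently, $T$ respects the orthogonal decomposition, and $\|Tf_\alpha\|\le\lambda^{|\alpha|}\|f_\alpha\|$.

We also need hypercontractivity [18, Chap. 10]. There is a constant $C_1$, depending only on the smallest point probability in $X$ and $Z$, such that every function $g$ of degree at most $D$ on a product of copies of these spaces satisfies $\mathbb E g^4\le C_1^D\|g\|^4$.

**Lemma 5.** *For every $\xi>0$, there are $D,\zeta,M$, independent of $\Sigma$, such that the following hold.*

*(a) If $f:X^\Sigma\to[0,1]$ has $\mathrm{Inf}_r^D(f)\le\zeta$ for all $r$, then $\mathbb E_o\max\{0,\mathrm{Var}_s\,Tf(o,s)-\gamma\}\le\xi$.*

*(b) If nonnegative functions $f_j$ sum to $1$ and each has mean at most $2/M$, then $\sum_j\|Tf_j\|^2\le\xi$.*

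*Proof.* For (a), let $\varphi_r:X\to\mathbb R$ be obtained from $f$ by averaging each coordinate $j\ne r$ according to $\nu_{z_j}$. It depends on $z_{-r}$, the coordinates of $z$ other than $r$. Put

$$A_r=(\nu_{o_r,+}\varphi_r-\nu_{o_r,-}\varphi_r)^2,\qquad V_r=\mathrm{Var}_{\nu_{z_r}}\varphi_r,\qquad Y_r=A_r-\gamma V_r.$$

The Poincaré inequality on the cube of signs gives $\mathrm{Var}_s\,Tf\le\mathbb E_s\sum_rA_r$. The numbers $V_r$ are the squared norms of the degree-one components of $f$ with respect to $\nu_z$. Hence $\sum_rV_r\le1$ for every $z$. Lemma 4(c) gives $\mathbb E_{z_r}Y_r\le0$ for every $z_{-r}$. Writing $Y_r^\circ=Y_r-\mathbb E_{z_r}Y_r$, we conclude that

$$\mathrm{Var}_s\,Tf\le\gamma+\mathbb E_s\Big|\sum_rY_r^\circ\Big|.$$

It remains to show that $\mathbb E|\sum_rY_r^\circ|\le\xi$.

We have $Y_r=\Phi_{z_r}(\varphi_r)$, where $\Phi_{z_r}$ is one of finitely many quadratic forms on $L^2(X)$. Let $C$ bound their operator norms. These forms are invariant under adding constants. So we may replace $\varphi_r$ by

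$$\psi_r=\sum_{\alpha\ni r}T_{-r}f_\alpha,$$

where $T_{-r}$ applies $T$ in all coordinates other than $r$. View $\psi_r$ as a function on $Z^{\Sigma\setminus\{r\}}\times X$. Write $\psi_r=\psi_r'+\psi_r''$, where $\psi_r'$ collects the terms with $|\alpha|\le D$. With $\omega_D=\max_{j>D}j\lambda^{2(j-1)}$, orthogonality gives

$$\sum_r\|\psi_r'\|^2\le\omega_0,\qquad\sum_r\|\psi_r''\|^2\le\omega_D,\qquad\|\psi_r'\|^2\le\zeta.$$

Let $Y_r'=\Phi_{z_r}(\psi_r')$. By Cauchy–Schwarz,

$$\sum_r\mathbb E|Y_r-Y_r'|\le C\sum_r\|\psi_r''\|\big(2\|\psi_r'\|+\|\psi_r''\|\big)\le3C\sqrt{\omega_0\omega_D}.$$

Centering in $z_r$ at most doubles this bound.

The function $Y_r'$ has degree at most $2D$ in $z$. Its centered version consists of those of its components whose index set contains $r$. So each index set occurs for at most $2D$ values of $r$. Together with Jensen's inequality and hypercontractivity, this gives

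$$\mathbb E\Big(\sum_r(Y_r')^\circ\Big)^2\le2D\sum_r\|Y_r'\|^2\le2DC^2\sum_r\mathbb E(\psi_r')^4\le2DC^2C_1^D\omega_0\zeta.$$

Therefore

$$\mathbb E\Big|\sum_rY_r^\circ\Big|\le6C\sqrt{\omega_0\omega_D}+\big(2DC^2C_1^D\omega_0\zeta\big)^{1/2}.$$

Since $\omega_D\to0$, we can choose first $D$ and then $\zeta$ to make this at most $\xi$.

For (b), let $g_j$ be the part of $f_j$ of degree at most $D'$. By Hölder's inequality and hypercontractivity,

$$\|g_j\|^2=\langle f_j,g_j\rangle\le\|f_j\|_{4/3}\|g_j\|_4\le(\mathbb Ef_j)^{3/4}\,C_1^{D'/4}\,\|g_j\|.$$

Hence

$$\sum_j\|Tf_j\|^2\le\sum_j\big(\|g_j\|^2+\lambda^{2D'}\|f_j\|^2\big)\le C_1^{D'/2}\sqrt{2/M}+\lambda^{2D'}.$$

Choose first $D'$ and then $M$. $\square$

**Theorem 3.** *For every $c\ge4$ and $\varepsilon>0$, there is a $\delta>0$ with the following property. Over any fixed alphabets, distinguishing 2-to-1 games of value $1$ from those of value at most $\delta$ reduces in polynomial time to $\mathrm{Gap}(c,\varepsilon)$. In particular, $\mathrm{Gap}(c,\varepsilon)$ is NP-hard under the 2-to-1 Hypothesis.*

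*Proof.* Take an integer $m\ge\max\{c,14c^3/\varepsilon\}$, and apply Lemma 4 with $\gamma=1/(2m^4)$. Take $M$ from Lemma 5(b) with $\xi=m^{-3}$. Then take $D,\zeta$ from Lemma 5(a) with $\xi=\gamma/(Mm)$. Put

$$\Lambda=\Big(\frac{16}\zeta+1\Big)\frac{32D}\zeta,\qquad\delta=\frac\zeta{2\Lambda m}.$$

As before, we may assume that $|\Sigma'|\ge M$.

*Construction.* Let $W=U'\times\mathbb Z_Q^{\Sigma'}$. For each edge $e$, fix an injection $\iota_e:\Sigma'\to\Sigma\times\{1,2\}$ whose first component is $\pi_e$. An element $x\in X^\Sigma$ is a map $\Sigma\times\{1,2\}\to\mathbb Z_Q$, so $x\circ\iota_e\in\mathbb Z_Q^{\Sigma'}$.

For $u\in U$ and $z\in Z^\Sigma$, let $\mu_{u,z}$ be the law of $(v,x\circ\iota_e)$, where $e=(u,v)$ is a random edge at $u$ and $x$ is drawn from $\nu_z$. To generate a split, let $u$ be the endpoint in $U$ of a uniform edge, and draw $(o,s)\in Z^\Sigma$. Independently, draw the entries of $A$ from $\mu_{u,(o,s)}$ and those of $B$ from $\mu_{u,(o,-s)}$.

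Condition on the entries being distinct. We check below that this has positive probability. The conditioning cannot decrease $\mathbb E\,\mathrm{ch}$, so we ignore it when proving a lower bound. The instance has polynomial size.

*Value one.* Take a labeling that satisfies all edges. Give $(v,y)$ the key $y_k\in\{0,\dots,Q-1\}$, where $k$ is the label of $v$, and sort $W$ by keys. If $u$ has label $r$, the key of each sampled element is an entry of the pair $x_r$. This pair comes from $\nu_{o_r,s_r}$ for elements of $A$, and from $\nu_{o_r,-s_r}$ for elements of $B$. By Lemma 4(a), the keys of $A$ and $B$ lie in complementary arcs. So the instance is perfect.

*Buckets.* Fix any tour on $W$. By Lemma 4(b), the mixture $\mathbb E_z\mu_{u,z}$ is obtained by taking $x$ uniform, so its point masses are at most $1/M$. Let $I_1,I_2,\dots$ be its buckets from Lemma 1(a), and put

$$f_{u,j}(x)=\Pr_e\big[(v,x\circ\iota_e)\in I_j\big],\qquad F_{u,j}=f_{u,1}+\dots+f_{u,j}.$$

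Then $\mu_{u,z}(I_j)=Tf_{u,j}(z)$, and Lemma 5(b) gives

$$\mathbb E_z\sum_j\mu_{u,z}(I_j)^2\le m^{-3}.\tag{6}$$

By (6) and Cauchy–Schwarz, any two sampled entries coincide with probability at most $m^{-3}$. This justifies the conditioning above.

*Small value.* Suppose that the game has value at most $\delta$. Call $u$ *influential* if $\mathrm{Inf}_r^D(F_{u,j})>\zeta$ for some $r$ and $j$. We claim that $u$ is influential with probability at most $1/m$.

For $\theta\in W$, let $g_{v,\theta}(y)=\mathbf 1[(v,y)\le\theta]$, and put

$$L_v=\{k:\mathrm{Inf}_k^{2D}(g_{v,\theta})\ge\zeta/4\text{ for some }\theta\}.$$

The functions $g_{v,\theta}$ are indicators of nested sets. So there is a subfamily of at most $16/\zeta+1$ of them such that each $g_{v,\theta}$ is within squared distance $\zeta/16$ of a member. The square root of an influence is a seminorm bounded by the $L^2$-norm. Hence every $k\in L_v$ has influence at least $\zeta/16$ on some member, and $|L_v|\le\Lambda$.

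Let $u$ be influential, with witnesses $r$ and $j$, and let $\theta$ be the right end of $I_j$. Then $F_{u,j}$ is the average over the edges at $u$ of the functions $x\mapsto g_{v,\theta}(x\circ\iota_e)$. By convexity, at least a $\zeta/2$ fraction of these functions have $\mathrm{Inf}_r^D\ge\zeta/2$. Since $\pi_e$ is 2-to-1, this influence is at most

$$\sum_{k\in\pi_e^{-1}(r)}\mathrm{Inf}_k^{2D}(g_{v,\theta}).$$

So, for each such edge, $L_v$ contains a preimage of $r$. Label each influential $u$ by its witness $r$, and each $v$ by a random element of $L_v$ if there is one. In expectation, this satisfies at least a fraction $\Pr[u\text{ is influential}]\cdot\zeta/(2\Lambda)$ of the edges. The claim follows from the choice of $\delta$.

Now fix a vertex $u$ that is not influential, and let $\bar\mu_o=\mathbb E_s\,\mu_{u,(o,s)}$. Call $o$ *typical* if, for every $j$,

$$\bar\mu_o(I_j)\le1/m\qquad\text{and}\qquad\mathrm{Var}_s\,TF_{u,j}(o,s)\le2\gamma.$$

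By (6) and the inequalities of Jensen and Markov, the first condition fails for some $j$ with probability at most $1/m$. By Lemma 5(a) and Markov's inequality, the second fails with probability at most $1/(Mm)$ for each of the at most $M$ indices. So $o$ is typical with probability at least $1-2/m$.

Fix a typical $o$. Apply Lemma 1(a) with the buckets as points, to merge them into at most $m$ intervals of $\bar\mu_o$-mass at most $2/m$. These intervals do not depend on $s$. At each of their right ends, the distribution function of $\mu_{u,(o,s)}$ equals some $TF_{u,j}(o,s)$. Lemma 1(b) therefore gives

$$\mathbb E_s\,\mathrm{dist}\big(\mu_{u,(o,s)},\bar\mu_o\big)\le\frac2m+m\sqrt{2\gamma}=\frac3m.$$

The same bound holds with $-s$ in place of $s$. By Lemma 1(c), drawing all $c$ entries independently from $\bar\mu_o$ changes $\mathbb E\,\mathrm{ch}$ by at most $12c^3/m$.

Such entries are distinct with probability at least $1-c^2/m$. Given that they are distinct, their relative order is uniform, so $\mathrm{ch}$ has mean $2\rho_c\le c$. Thus the original distribution satisfies $\mathbb E\,\mathrm{ch}\ge2\rho_c-13c^3/m$ for these $u$ and $o$.

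The remaining pairs $(u,o)$ have probability at most $3/m$, which costs at most $3c/m$. So the instance is $(2\rho_c-14c^3/m)$-bad. Lemma 2, applied with $\varepsilon/2$, completes the proof. $\square$

Since $\rho_c$ is unbounded, Theorems 1 and 3 give the following.

**Corollary 2.** *Assume the 2-to-1 Hypothesis and P $\ne$ NP. For each fixed $c\ge4$, the best polynomial-time approximation ratio for scenarios of size at most $c$ is exactly $\rho_c$, with or without the promise of a master tour. For unrestricted scenario size, there is no constant-factor approximation even under this promise.*

The reduction itself uses no assumption. It therefore also determines the strength of the master tour lower bound.

**Corollary 3.** *For $c\ge4$, the supremum of $\mathrm{OPT}/\mathrm{LB}$ over instances with scenarios of size at most $c$ and $\mathrm{LB}>0$ is $\rho_c$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take one vertex on each side, and one edge for every permutation of a common alphabet of size $R$. This game is 2-to-1 and has value $1/R$. Apply the reduction of Theorem 3 with $R\ge1/\delta$. $\square$

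## 6 Conclusion

Unless P = NP, the existence of a master tour does not help a polynomial-time algorithm to beat a random tour on scenarios of size four. Under the 2-to-1 Hypothesis, the same holds for every fixed scenario size. It would be interesting to derive the cases $c\ge5$ directly from general projection games.

Our construction uses both ends of an arc, so it does not give tight bounds for the path version considered in [2]. We also keep $c$ fixed throughout. We do not know how the best ratio for instances with a master tour grows with the number of vertices.

## References

1. Schalekamp, F., Shmoys, D.B.: Algorithms for the universal and *a priori* TSP. Oper. Res. Lett. **36**, 1–3 (2008)
2. van Ee, M., van Iersel, L., Janssen, T., Sitters, R.: *A priori* TSP in the scenario model. In: WAOA 2016. Springer (2017). Journal version: Discrete Appl. Math. **250**, 331–341 (2018)
3. Deineko, V.G., Rudolf, R., Woeginger, G.J.: Sometimes travelling is easy: the master tour problem. SIAM J. Discrete Math. **11**, 81–93 (1998)
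4. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. **40**, 878–914 (2011)
5. OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026)
6. Austrin, P., Manokaran, R., Wenner, C.: On the NP-hardness of approximating ordering-constraint satisfaction problems. Theory Comput. **11**, 257–283 (2015)
7. Chor, B., Sudan, M.: A geometric approach to betweenness. SIAM J. Discrete Math. **11**, 511–523 (1998)
8. Makarychev, Y.: Approximation algorithms for satisfiable and nearly satisfiable ordering CSPs. arXiv:2603.30020 (2026)
9. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC 2002, pp. 767–775 (2002)
10. OpenAI: Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math (2026)
11. Håstad, J.: Some optimal inapproximability results. J. ACM **48**, 798–859 (2001)
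12. Khot, S.: Hardness results for coloring 3-colorable 3-uniform hypergraphs. In: FOCS 2002, pp. 23–32 (2002)
13. Dinur, I., Mossel, E., Regev, O.: Conditional hardness for approximate coloring. SIAM J. Comput. **39**, 843–873 (2009)
14. Gorodezky, I., Kleinberg, R.D., Shmoys, D.B., Spencer, G.: Improved lower bounds for the universal and *a priori* TSP. In: APPROX/RANDOM 2010. LNCS, vol. 6302, pp. 178–191. Springer (2010)
15. Lubotzky, A., Phillips, R., Sarnak, P.: Ramanujan graphs. Combinatorica **8**, 261–277 (1988)
16. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
17. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
18. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
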